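# Cube-Root Threshold between Tractability and NP-Hardness of Optimizing Generalized Ridge Parameters in Linear Regression with Nearly Orthogonal Explanatory Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

With orthogonal explanatory variables, the generalized ridge estimator whose $k$ ridge parameters minimize a model selection criterion equals an adaptive-Lasso estimator and is easy to compute. We determine how much non-orthogonality this tolerates. Let $\varepsilon\le1/100$ bound the spectral distance between the correlation matrix of the least-squares estimator and the identity. If $k\varepsilon^3\le1/14$, the generalized $C_p$ criterion has a single stationary point for every response. The generalized $C_p$, the GIC and the extended GCV can all be minimized to additive error $\delta$ in time $(k/\delta)^{O(1+k\varepsilon^3)}$, up to a polynomial factor. For $\varepsilon=k^{-\tau}$ and inverse-polynomial $\delta$, this is polynomial when $\tau\ge1/3$. We prove that the problem is NP-hard when $0<\tau<1/3$, and that the running time $\exp(k^{1-3\tau+o(1)})$ is then optimal under the exponential time hypothesis. In this range, every local minimizer of the generalized $C_p$ is within order $k\varepsilon^4$ of the optimum, in criterion value and in scaled squared distance of fitted values. Unless P = NP, no polynomial-time estimator improves this order in the worst case, and in particular no adaptive-Lasso with efficiently computable weights does. For standard Gaussian designs with $n\ge Ck(\log k)^{2/3}$ observations, the stationary point of the generalized $C_p$ is unique with high probability.

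**Key words:** Adaptive-Lasso, Computational complexity, $C_p$ criterion, GCV criterion, Generalized ridge regression, GIC, Local minima, Regularization parameters.

## 1. Introduction

Consider the linear regression of an $n$-dimensional response vector $y$ on an $n\times k$ matrix $X=(x_1,\dots,x_k)$. Both are centered, $\mathrm{rank}(X)=k<n-1$, and the columns of $X$ need not be orthogonal. Write $\mathrm{RSS}(\beta)=\|y-X\beta\|^2$, and let $\hat\beta^{\rm LS}$ be the least-squares estimator (LSE). We assume $\mathrm{RSS}_0=\mathrm{RSS}(\hat\beta^{\rm LS})>0$ and put $s_0^2=\mathrm{RSS}_0/(n-k-1)$. With $V=(X'X)^{-1}$ and $v_j=V_{jj}$, the correlation matrix of the LSE is

$$R=\bigl(V_{ij}/\sqrt{v_iv_j}\bigr)=I_k+E. \tag{1.1}$$

Non-orthogonality is measured by a number $\varepsilon>0$ such that $\|E\|\le\varepsilon$ in the spectral norm. If the correlation matrix of the explanatory variables is within $\varepsilon'<1$ of $I_k$, one can take $\varepsilon=2\varepsilon'/(1-\varepsilon')$.

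The generalized ridge estimator (GRE; Hoerl & Kennard, 1970) and the adaptive-Lasso estimator (ALE; Zou, 2006) minimize, respectively,

$$\mathrm{RSS}(\beta)+\sum_{j=1}^k\theta_j\beta_j^2,\qquad \mathrm{RSS}(\beta)+2\lambda\sum_{j=1}^kw_j|\beta_j|. \tag{1.2}$$

Here $\theta_j,w_j\in[0,\infty]$, and an infinite value forces $\beta_j=0$. Both penalties act on the original coefficients; penalizing principal components instead leads back to the orthogonal case.

The ridge parameters are chosen by minimizing a model selection criterion (MSC). This is an increasing function of the RSS of the GRE and of its degrees of freedom df, which is one plus the trace of the hat matrix. The main examples are the generalized $C_p$ ($GC_p$; Atkinson, 1980), the GIC (Nishii, 1984) and the extended GCV (EGCV; Ohishi *et al.*, 2020). After increasing transformations, they are

$$M=\begin{cases}\mathrm{RSS}/(\alpha s_0^2)+\mathrm{df}&(GC_p)\\ (n/\alpha)\log \mathrm{RSS}+\mathrm{df}&(\mathrm{GIC})\\ (n/\alpha)\log \mathrm{RSS}-n\log(1-\mathrm{df}/n)&(\mathrm{EGCV}),\end{cases} \tag{1.3}$$

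where $\alpha>0$. The choice $\alpha=2$ gives $C_p$, AIC and GCV.

For $E=O$, Yanagihara (2018) minimized GCV in closed form, and Ohishi *et al.* (2020) reduced the minimization of a general MSC to a one-dimensional search. Ohishi *et al.* (2019) proved that the optimized GRE is then the optimized ALE with $w_j=1/|\hat\beta_j^{\rm LS}|$. They asked for a corresponding relationship with general explanatory variables, so that one estimator could be computed through the other.

Other links between per-coefficient ridge penalties and $\ell_1$ penalties are known (Grandvalet, 1998; Červinka, 2026), but they do not show how to minimize (1.3). In practice, criteria with many quadratic penalties are minimized by local methods (Gu & Wahba, 1991; Wood, 2000). For leave-one-out cross-validation with one ridge parameter, Stephenson *et al.* (2021) proved quasiconvexity under conditions that include a nearly flat spectrum. They asked how many local optima there can be, and how bad they are. Sharma (2026) proved that tuning one Lasso parameter by a validation loss is NP-hard, using designs with exponentially separated scales.

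In this paper we show that, for $\varepsilon\le1/100$, the worst-case difficulty of minimizing (1.3) is governed by $k\varepsilon^3$. At every local minimizer the GRE is an ALE with self-consistent weights. If $k\varepsilon^3\le1/14$, the minimizers of all smooth MSCs lie on one curve, as in the orthogonal case. For $\varepsilon=k^{-\tau}$, minimization to inverse-polynomial accuracy takes polynomial time if $\tau\ge1/3$ and is NP-hard if $0<\tau<1/3$. Hardness thus occurs even though the condition number tends to one. In the hard range we determine the exponent of the running time, under the exponential time hypothesis (ETH). For $GC_p$ we also determine the order of the best accuracy attainable in polynomial time, assuming P ≠ NP.

Section 2 treats the equivalence and the uniqueness of stationary points. Section 3 gives the algorithms and the matching lower bounds, and Section 4 lists what remains open. The proofs are collected in the Appendix.

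## 2. Equivalence between Two Estimators with Non-Orthogonal Explanatory Variables

We first move the ridge parameters to the unit cube. Put

$$z_j=\hat\beta_j^{\rm LS}/\sqrt{v_j},\qquad q_j=\theta_jv_j/(1+\theta_jv_j)\in[0,1],\qquad Q=\mathrm{diag}(q),$$

and write $\hat\beta(q)$ for the GRE. Define the following functions of $q$:

$$G=(I_k+QE)^{-1},\quad u=GQz,\quad a=z-Eu,\quad b=G'Ru,\quad \gamma_j=(G'RG)_{jj},\quad T=\mathrm{tr}(RGQ).$$

For $\lambda>0$, let

$$F_\lambda(q)=u'Ru-2\lambda T,\qquad g_j(q)=a_jb_j-\lambda\gamma_j. \tag{2.1}$$

The next lemma gives the meaning of these quantities (see Appendix A.1 for the proof).

**Lemma 1.** *The matrix $G$ exists for all $q\in[0,1]^k$, and*

$$u=Qa,\quad \hat\beta_j(q)=\sqrt{v_j}(1-q_j)a_j,\quad \mathrm{RSS}=\mathrm{RSS}_0+u'Ru,\quad \mathrm{df}=k+1-T.$$

*Moreover, $\nabla T=\gamma$ and $\nabla F_\lambda=2g$. If $\Delta=u(q)-u(p)$, then $\|X\{\hat\beta(q)-\hat\beta(p)\}\|^2=\Delta'R\Delta$.*

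Thus $F_\lambda$ is $\mathrm{RSS}+2\lambda\,\mathrm{df}$ up to a constant. We call $p\in[0,1]^k$ a *stationary point* of $F_\lambda$ if $g_j(p)(q_j-p_j)\ge0$ for all $j$ and all $q_j\in[0,1]$.

Consider any MSC that is continuously differentiable in $(\mathrm{RSS},\mathrm{df})$ with positive partial derivatives. By the chain rule, each of its local minimizers is a stationary point of $F_\lambda$, where $2\lambda$ is the derivative in df divided by the derivative in RSS at that point. For the three criteria in (1.3), this gives

$$2\lambda=\alpha s_0^2,\qquad 2\lambda=\alpha\,\mathrm{RSS}/n,\qquad 2\lambda=\alpha\,\mathrm{RSS}/(n-\mathrm{df}). \tag{2.2}$$

For $GC_p$, the criterion $M$ is $F_\lambda/(2\lambda)$ plus a constant. The equivalence now takes the following form, for any $X$ (see Appendix A.2).

**Theorem 1.** *Let $p$ be a stationary point of $F_\lambda$. Evaluate $a$, $\gamma$ and $c=b-u$ at $p$. Then $\hat\beta(p)$ is the ALE with tuning parameter $\lambda$ and weights*

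$$w_j=\frac{(\gamma_j-a_jc_j/\lambda)_+}{\sqrt{v_j}\,|a_j|},$$

*where $w_j=\infty$ if $a_j=0$.*

If $E=O$, then $a=z$, $c=0$ and $\gamma_j=1$, and we recover the weights $1/|\hat\beta_j^{\rm LS}|$ of Ohishi *et al.* (2019). In general the weights depend on $p$. What matters is whether $p$ is unique and whether it can be computed.

To study this, take any $p,q\in[0,1]^k$ and define

$$d=q-p,\qquad \Delta=u(q)-u(p),\qquad L=\sum_{j=1}^k|g_j(p)d_j|,\qquad N=\|\Delta\|^2+L,$$

$$J(p)=\{j:\varepsilon\,b_j(p)^2>\lambda/10\},\qquad W=7\varepsilon^2\sum_{j\in J(p)}b_j(p)^2d_j^2.$$

Let the two first-order Taylor remainders be

$$B_1=F_\lambda(q)-F_\lambda(p)-2g(p)'d,\qquad B_2=F_\lambda(p)-F_\lambda(q)+2g(q)'d.$$

The next lemma shows that only the coordinates in $J(p)$ can cause harmful nonconvexity (see Appendix A.3).

**Lemma 2.** *Suppose $\varepsilon\le1/100$. Then $|\gamma_j-1|\le2\varepsilon^2$ on $[0,1]^k$, and*

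$$\bigl|B_i-\|\Delta\|^2\bigr|\le N/2+W\qquad(i=1,2), \tag{2.3}$$

$$\|b(q)-b(p)\|^2\le4(N+W),\qquad \lambda\|d\|^2\le2L+5\|b(p)\|_\infty^2\|\Delta\|^2/\lambda. \tag{2.4}$$

At a stationary point, $\|c\|^2$ is at most of order $\lambda k\varepsilon^2$, while each $j\in J(p)$ needs $c_j^2$ of order $\lambda/\varepsilon$. This is the source of the quantity $k\varepsilon^3$ (see Appendix A.4).

**Lemma 3.** *Suppose $\varepsilon\le1/100$, and let $p$ be a stationary point of $F_\lambda$. Then*

$$\|u(p)\|^2\le1.02\lambda k,\quad \|b(p)\|^2\le2\lambda k,\quad |J(p)|<14k\varepsilon^3,\quad W\le10\lambda k\varepsilon^4\max_{j\in J(p)}d_j^2.$$

*Moreover, for every $q\in[0,1]^k$,*

$$N/2-W\le F_\lambda(q)-F_\lambda(p)\le3N+W,\qquad N\le2g(q)'(q-p)+2W. \tag{2.5}$$

Apart from the term $W$, (2.5) yields weak quasi-convexity in the sense of Hardt *et al.* (2018). It leads to the following theorem (see Appendix A.5).

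**Theorem 2.** *Suppose $\varepsilon\le1/100$, and let $p$ be a stationary point of $F_\lambda$.*

*(i) If $J(p)$ is empty, then $p$ is the only stationary point, and hence the global minimizer. If $k\varepsilon^3\le1/14$, this holds for every $y$ and every $\lambda>0$.*

*(ii) Whatever the value of $k$, every global minimizer $\hat p$ of $F_\lambda$ satisfies*

$$F_\lambda(p)-F_\lambda(\hat p)\le10\lambda k\varepsilon^4,\qquad \|X\{\hat\beta(p)-\hat\beta(\hat p)\}\|^2\le21\lambda k\varepsilon^4.$$

When $k\varepsilon^3\le1/14$, the stationary points therefore form a single curve indexed by $\lambda$, and the minimizers of all the MSCs above lie on it. For larger $k\varepsilon^3$, the condition $J(p)=\emptyset$ is a checkable certificate of global optimality.

For a Gaussian design, $\varepsilon$ is of order $\sqrt{k/n}$, so the condition $k\varepsilon^3\le1/14$ would require $n$ of order $k^{5/3}$. Far fewer observations suffice (see Appendix A.6).

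**Theorem 3.** *Let $k\ge3$. Before centering, let the entries of $X$ be independent $\mathcal N(0,1)$ variables and let $y=X\beta+\xi$. Here $\beta$ is any fixed vector, and $\xi$ is independent of $X$ and almost surely not a constant vector. Let $\lambda=\alpha s_0^2/2$ with any fixed $\alpha>0$. There is an absolute constant $C$ such that, if $n\ge Ck(\log k)^{2/3}$, then with probability at least $1-2k^{-2}-2e^{-k/2}$ we can take $\varepsilon\le1/100$ and $F_\lambda$ has a unique stationary point $p$, with $J(p)=\emptyset$.*

## 3. Computational Complexity of the MSC-Minimization Method

In this section the data, $\alpha$ and $\tau$ are rational. A rational bound on $\|E\|$ is supplied to the algorithms. Lemma 3 shows that gradient descent can fail only through the coordinates in $J(p)$, and that these are few enough to enumerate. This gives the upper bounds (see Appendix A.7).

**Theorem 4.** *Suppose $\varepsilon\le1/100$ and $0<\delta\le1/2$.*

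*(i) Let $\lambda=\alpha s_0^2/2$. In time polynomial in the input length and $1/\delta$, projected gradient descent finds $q$ such that, for every minimizer $\hat p$ of $GC_p$,*

$$\max\Bigl[F_\lambda(q)-F_\lambda(\hat p),\ \|X\{\hat\beta(q)-\hat\beta(\hat p)\}\|^2\Bigr]\le\lambda(162k\varepsilon^4+\delta).$$

*The term $162k\varepsilon^4$ can be dropped if $J(\hat p)=\emptyset$, as in Theorems 2(i) and 3.*

*(ii) For each criterion in (1.3), a point $q$ with $M(q)\le\min M+\delta$ can be found in time $(k/\delta)^{O(1+k\varepsilon^3)}$ times a polynomial in the input length.*

For the lower bounds we use a notion of solution that covers both the criterion and the fitted values.

**Definition 1.** *A vector $\tilde\beta$ is a $\delta$-solution if there is a $q$ with $M(q)\le\min M+\delta$ and $\|X\{\tilde\beta-\hat\beta(q)\}\|^2\le\delta\alpha s_0^2$.*

We use the ETH in the form that 3-SAT formulas of size $s$ cannot be decided in time $2^{o(s)}$, where size counts variables and clauses (Impagliazzo *et al.*, 2001). The next theorem shows that the bounds above are essentially the best possible (see Appendix A.8).

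**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following properties.*

*(i) Fix a criterion in (1.3), $\alpha>0$ and $0<\tau<1/3$. Consider all data with $n=k^8$ and $\|E\|\le\varepsilon=k^{-\tau}$. If a $c_0k\varepsilon^4$-solution can always be found in polynomial time, then P = NP. If it can always be found in time $\exp(k^\kappa)$ times a polynomial, for some $\kappa<1-3\tau$, then the ETH is false.*

*(ii) Fix a criterion in (1.3), $\alpha=2$ and $0<\tau<1/6$. Let $y\sim\mathcal N(X\beta,I_n)$ be recorded to $k$ binary places and centered. Suppose that a randomized polynomial-time algorithm finds a $c_0k\varepsilon^4$-solution with probability at least $0.9$, for every $X$ as in (i) and every rational $\beta$. Then NP ⊆ BPP.*

*(iii) If $\varepsilon\le1/100$ and $k\varepsilon^3\ge C_0$, there are data with $\|E\|\le\varepsilon$ for which $GC_p$ has at least $2^{k\varepsilon^3/C_0}$ global minimizers with distinct fitted values.*

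Take $\varepsilon=k^{-\tau}$ and inverse-polynomial $\delta$. The time in Theorem 4(ii) is polynomial for $\tau\ge1/3$ and is $\exp\{O(k^{1-3\tau}\log k)\}$ for $\tau<1/3$. Theorem 5(i) shows that both the threshold and the exponent are sharp. Part (ii) shows that, for $\tau<1/6$, hardness persists for responses drawn from the model. Part (iii) shows that the uniqueness condition in Theorem 2(i) is sharp up to a constant.

We can now return to the ALE. Every GRE $\hat\beta$ is the ALE with $\lambda w_j=|x_j'(y-X\hat\beta)|$, as the optimality conditions of (1.2) show. Also, an ALE with given rational weights solves a convex quadratic program, so it can be computed in polynomial time (Kozlov *et al.*, 1980). Theorem 4(i) with $\delta$ of order $k\varepsilon^4$ and Theorem 5(i) therefore give the following.

**Corollary 1.** *Let $0<\tau<1/3$, $\|E\|\le\varepsilon=k^{-\tau}\le1/100$ and $\lambda=\alpha s_0^2/2$. There are weights, computable in polynomial time, for which the fitted values of the ALE are always within squared distance $O(\lambda k\varepsilon^4)$ of those of the $GC_p$-optimized GRE. Unless P = NP, no polynomial-time choice of weights and tuning parameter always achieves $c_0\lambda k\varepsilon^4$.*

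## 4. Conclusion

The equivalence between the optimized GRE and an ALE survives non-orthogonality as a fixed-point relation. For $\varepsilon=k^{-\tau}$ and P ≠ NP, the optimum can be computed efficiently for all data exactly when $\tau\ge1/3$. Beyond this threshold, local search for $GC_p$ attains the best worst-case order of accuracy available in polynomial time. Since (1.2) is a special case of regression with multiple quadratic penalties, Theorem 5 also gives NP-hardness of multiple smoothing parameter selection by $C_p$, AIC or GCV in that general class.

Three questions remain open. The upper bounds assume $\varepsilon\le1/100$, and we do not know the quality of local minimizers under strong multicollinearity. For responses drawn from the model, the complexity in the range $1/6\le\tau<1/3$ is not determined. Finally, Theorems 3 and 4(i) concern $GC_p$, and we have not extended them to the GIC and the EGCV.

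## Appendix

Below, $e_j$ is the $j$th unit vector and $\circ$ is the entrywise product. We write $P=\mathrm{diag}(p)$, $D=\mathrm{diag}(d)$ and $Z=\|\Delta\|$.

### A.1. Proof of Lemma 1

Suppose $(I_k+QE)x=0$. Then $x_j=0$ where $q_j=0$, and $(Rx)_j=-(1/q_j-1)x_j$ elsewhere. Hence $x'Rx\le0$ and $x=0$, so $G$ exists.

Multiplying the $j$th column of $X$ by $\sqrt{v_j}$ and $\theta_j$ by $v_j$ does not change the fit. We may thus assume $X'X=R^{-1}$ and $\hat\beta^{\rm LS}=z$. Put $\tilde u=X'(y-X\hat\beta)$, so that $\hat\beta=z-R\tilde u$. The normal equations are $(1-q_j)\tilde u_j=q_j\hat\beta_j$, that is, $\tilde u=Q(z-E\tilde u)$. Therefore $\tilde u=u=Qa$ and

$$\hat\beta=z-Ru=(I_k-Q)a=(I_k-RGQ)z.$$

This gives the formulas for the RSS, the df and the distance between fits.

Since $I_k-EGQ=G'$, differentiation gives $\partial(GQ)/\partial q_j=Ge_je_j'G'$. Hence $\partial T/\partial q_j=\gamma_j$. Also $G'z=a$, so $\partial u/\partial q_j=a_jGe_j$ and $\partial(u'Ru)/\partial q_j=2a_jb_j$. This proves Lemma 1.

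### A.2. Proof of Theorem 1

Rescale as in A.1, so that $v_j=1$. We have $g_j=p_ja_j^2-(\lambda\gamma_j-a_jc_j)$. If $a_j\ne0$, stationarity gives $p_j=\min(1,\lambda w_j/|a_j|)$, and so

$$x_j'(y-X\hat\beta)=u_j=\mathrm{sign}(a_j)\min(|a_j|,\lambda w_j),\qquad \hat\beta_j=\mathrm{sign}(a_j)(|a_j|-\lambda w_j)_+.$$

If $a_j=0$, then $u_j=\hat\beta_j=0$. These relations imply the optimality conditions of the strictly convex problem defining the ALE. This proves Theorem 1.

### A.3. Proof of Lemma 2

Dividing $y$ by $\sqrt\lambda$, we may assume $\lambda=1$.

We begin with $T$. The matrix $K=EG$ is symmetric, with $\|K\|\le\varepsilon/(1-\varepsilon)$, $G=I_k-QK$ and $K=E-EQK$. Since $E$ has zero diagonal, $|K_{jj}|\le\varepsilon^2/(1-\varepsilon)$. Expansion gives

$$G'RG=I_k+K-KQ-QK-KQ(I_k-Q)K.$$

Hence $|\gamma_j-1|\le2\varepsilon^2$ and $\|G'RG-I_k\|\le3.1\varepsilon$. From $\partial G/\partial q_j=-Ge_je_j'K$ we obtain $\nabla^2T=-2(G'RG)\circ K$. Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$ now yields

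$$\|\nabla^2T\|\le2\bigl(\max_j|K_{jj}|+3.1\varepsilon\|K\|\bigr)\le9\varepsilon^2. \tag{A.1}$$

Next, subtract the equations $u=Qa$ and $(I_k+EQ)b=Ru$ at the two points. This gives

$$(I_k+QE)\Delta=Da(p),\quad (I_k+PE)\Delta=Da(q),\quad (I_k+EQ)\{b(q)-b(p)\}=R\Delta-EDb(p). \tag{A.2}$$

In particular,

$$u(p)'R\Delta=b(p)'(I_k+PE)\Delta=b(p)'Da(q)=b(p)'Da(p)-b(p)'DE\Delta.$$

Use this identity to expand $u'Ru$, use (A.1) to expand $T$, and then exchange $p$ and $q$. We obtain

$$B_1=\Delta'R\Delta-2b(p)'DE\Delta+\rho_1,\qquad B_2=\Delta'R\Delta-2b(q)'DE\Delta+\rho_2, \tag{A.3}$$

with $|\rho_i|\le9\varepsilon^2\|d\|^2$. Put $Y=\varepsilon\|Db(p)\|$. By (A.2),

$$\|Da(p)\|\le1.01Z,\qquad \|b(q)-b(p)\|\le(1.01Z+Y)/0.99. \tag{A.4}$$

Since $\|D\|\le1$, it follows for $i=1,2$ that

$$|B_i-Z^2|\le0.031Z^2+2.03YZ+9\varepsilon^2\|d\|^2\le0.24Z^2+5.2Y^2+9\varepsilon^2\|d\|^2. \tag{A.5}$$

Now evaluate $a$, $b$ and $g$ at $p$. For each $j$, either $|g_j|\ge1/2$ or $a_jb_j>0.499$. In both cases,

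$$d_j^2\le2|g_jd_j|+4.1\,b_j^2(a_jd_j)^2. \tag{A.6}$$

If $j\notin J(p)$, then

$$\varepsilon^2(5.2b_j^2+9)\le0.01,\qquad \varepsilon^2(5.2b_j^2+9)b_j^2\le0.061.$$

If $j\in J(p)$, then $b_j^2>10$, so $5.2b_j^2+9\le7b_j^2$. Applying (A.6) outside $J(p)$ and using (A.4), we find

$$5.2Y^2+9\varepsilon^2\|d\|^2\le0.26Z^2+0.02L+W. \tag{A.7}$$

Inequalities (A.5) and (A.7) give (2.3). Inequalities (A.4) and (A.7) give the first part of (2.4), and summing (A.6) gives the second. This proves Lemma 2.

### A.4. Proof of Lemma 3

Again let $\lambda=1$, and evaluate everything at $p$. Stationarity gives $p_jg_j\le0$, so $u_jb_j\le p_j\gamma_j\le1.001$. Also $c=b-u=G'E(I_k-P)u$, so $\|c\|\le\varepsilon\|u\|/0.99$. Therefore

$$0.989\|u\|^2\le u'b\le1.001k.$$

This yields $\|u\|^2\le1.02k$, $\|c\|^2\le1.05k\varepsilon^2$ and $\|b\|^2\le2k$. For $j\in J(p)$,

$$c_j^2\ge b_j^2-2u_jb_j\ge0.79b_j^2.$$

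Hence $\sum_{j\in J(p)}b_j^2\le1.33k\varepsilon^2$. Each term exceeds $1/(10\varepsilon)$, and the bounds on $|J(p)|$ and $W$ follow.

Finally, stationarity gives $L=g(p)'d$. Thus

$$F_1(q)-F_1(p)=2L+B_1,\qquad 2g(q)'d=2L+B_1+B_2.$$

Inserting (2.3) gives (2.5). This proves Lemma 3.

### A.5. Proof of Theorem 2

Suppose $J(p)=\emptyset$, so that $W=0$. Any stationary point $q$ has $g(q)'(q-p)\le0$. Then $N=0$ by (2.5), and $q=p$ by (2.4). If $k\varepsilon^3\le1/14$, Lemma 3 gives $|J(p)|<1$. This proves (i).

For (ii), take $q=\hat p$ in (2.5). Since $F_\lambda(\hat p)\le F_\lambda(p)$, we get $F_\lambda(p)-F_\lambda(\hat p)\le W$ and $N\le2W$. The bounds $W\le10\lambda k\varepsilon^4$ and $\Delta'R\Delta\le1.01N$ complete the proof of Theorem 2.

### A.6. Proof of Theorem 3

We remove one predictor at a time, a device used for random designs by El Karoui *et al.* (2013), and combine this with an induction. Here $C$ denotes varying absolute constants.

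In an orthonormal basis of the centered vectors, $X$ is an $(n-1)\times k$ standard Gaussian matrix. With probability at least $1-2e^{-k/2}$, all its singular values lie within $2\sqrt k$ of $\sqrt{n-1}$ (Davidson & Szarek, 2001, Theorem II.13). On this event $\Omega$, the eigenvalues of $V$ are of order $1/n$, and we can take $\varepsilon=C\sqrt{k/n}\le1/100$.

For a set $I$ of indices, consider the points $q$ supported on $I$. There $F_\lambda$, $u_I$, $a_I$, $b_I$ and $g_I$ are the corresponding quantities built from $(E_{II},z_I)$. Lemmas 2 and 3 thus apply to this restricted problem. Let $p^I$ be its lexicographically smallest global minimizer, extended by zeros. For $i\notin I$, the equation $b=Ru-EQb$ gives, at $p^I$,

$$b_i=E_{iI}(u_I-p_I\circ b_I).$$

Let $X_{-i}$ be $X$ without its $i$th column, and let $\Pi$ be the projection onto the orthogonal complement of $x_i$. The vector $\zeta=X_{-i}'x_i/\|x_i\|$ is standard normal and independent of $(x_i,\Pi X_{-i},\xi)$. The latter determine $V_{-i,-i}$, $\hat\beta^{\rm LS}_{-i}$ and $\lambda$, and hence $p^I$, $u_I$ and $b_I$. Block inversion gives $V_{i,-i}=-\zeta'V_{-i,-i}/\|x_i\|$. Since $v_i\|x_i\|^2\ge1$,

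$$|b_i(p^I)|\le|\zeta'r|,\qquad r=V_{-i,I}\,\mathrm{diag}(v_I)^{-1/2}(u_I-p_I\circ b_I).$$

Here $r$ is independent of $\zeta$, and on $\Omega$ Lemma 3 gives $\|r\|^2\le C\lambda k/n$. The event $|\zeta'r|>\sqrt{8\log k}\,\|r\|$ has probability at most $2k^{-4}$.

Write $[j]=\{1,\dots,j\}$ and rescale so that $\lambda=1$. By a union bound, with the probability stated in the theorem, $\Omega$ holds and

$$|b_i(p^{[j]\setminus\{i\}})|\le\kappa\quad(1\le i\le j\le k),\qquad \kappa^2=\max\{1,C(k/n)\log k\}. \tag{A.8}$$

The assumption on $n$ ensures that $441\varepsilon\kappa^2\le1/10$.

The rest is deterministic. Work in the problem restricted to $[j]$, and put $p=p^{[j]}$ and $p^*=p^{[j]\setminus\{i\}}$. We claim that

$$\|b(p)-b(p^*)\|\le10\kappa\quad\text{if }J(p)=\emptyset\text{ or }J(p^*)=\emptyset. \tag{A.9}$$

All the terms of $g(p)'(p^*-p)$ are nonnegative. So are all the terms of $g(p^*)'(p-p^*)$, except possibly the $i$th. By (A.2) and (A.8), that term has absolute value at most $\chi=1.01\kappa Z+1.001$. Apply Lemma 2, taking as reference the point whose set $J$ is empty. Then

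$$Z^2-L\le B_1+B_2=-2\{g(p)'(p^*-p)+g(p^*)'(p-p^*)\}\le-2L+4\chi.$$

Thus $N\le4.04\kappa\sqrt N+4.004$, so $N\le25\kappa^2$. Now (2.4) gives (A.9).

We show by induction on $j$ that $|b_i(p^{[j]})|\le11\kappa$ for all $i\le j$. By the induction hypothesis and (A.8), the point $p^{[j-1]}$ has $\|b\|_\infty\le11\kappa$ in the problem on $[j]$, so its set $J$ is empty. Then (A.9) with $i=j$ gives $\|b(p^{[j]})\|_\infty\le21\kappa$, so $J(p^{[j]})$ is empty too. We may therefore apply (A.9) for every $i\le j$, and with (A.8) this gives $|b_i(p^{[j]})|\le11\kappa$.

Hence $J(p^{[k]})=\emptyset$, and Theorem 2(i) completes the proof of Theorem 3.

### A.7. Proof of Theorem 4

Fix $\lambda$, and put $\ell_j=\min\{1,2\sqrt{k\lambda}/|z_j|\}$ and $\mathcal C=\prod_j[0,\ell_j]$. If $p$ is stationary for $F_{\lambda'}$ with $\lambda'\le2\lambda$, Lemma 3 gives

$$|p_jz_j|=|u_j+p_j(Eu)_j|\le1.01\|u\|\le2\sqrt{k\lambda},$$

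so $p\in\mathcal C$. On $\mathcal C$ we have $\|Qz\|\le2k\sqrt\lambda$. Hence $\|b\|$ and each $\ell_j|a_j|$ are at most $2.1k\sqrt\lambda$, and $\|\ell\circ g\|\le6k^2\lambda$.

Let $0<\varrho<1$, and let $\mathcal C'\subset\mathcal C$ be a box. In the variables $\tilde q_j=q_j/\ell_j$, take $\lceil36k^5/\varrho^2\rceil$ steps in the direction $-\ell\circ g$, with step size $\sigma=\varrho/(36k^4\lambda)$, projecting onto $\mathcal C'$ after each step. For every $p\in\mathcal C'$, one step from $q$ to $q^+$ satisfies

$$\|\tilde q^+-\tilde p\|^2\le\|\tilde q-\tilde p\|^2-2\sigma g(q)'(q-p)+36\sigma^2k^4\lambda^2.$$

Summing over the steps, as in Zinkevich (2003), shows that some iterate satisfies

$$g(q)'(q-p)\le\varrho\lambda. \tag{A.10}$$

The RSS and the df are rational functions of $q$ with rational coefficients. Working with polynomially many bits therefore adds only a negligible error to (A.10).

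For (i), take $\mathcal C'=\mathcal C$ and return the iterate with the smallest $F_\lambda$. By (2.5) and (A.10), it satisfies

$$F_\lambda(q)-F_\lambda(\hat p)\le\lambda(6\varrho+70k\varepsilon^4).$$

The lower bound in (2.5) then gives $Z^2\le\lambda(12\varrho+160k\varepsilon^4)$. Take $\varrho=\delta/14$. If $J(\hat p)=\emptyset$, then $W=0$ and the terms in $k\varepsilon^4$ are absent.

For (ii), let $p$ minimize $M$. It is stationary for $F_{\lambda_*}$, where (2.2) gives $\alpha\mathrm{RSS}_0/(2n)\le\lambda_*\le\alpha\|y\|^2/2$. Run the descent for every combination of the following choices:

- a value $\lambda$ from a geometric grid with ratio $1+\varrho$ covering this interval;
- a set $J$ with $|J|\le14k\varepsilon^3$;
- for each $j\in J$, one of $\lceil1/\varrho\rceil$ intervals of length at most $\varrho$ covering $[0,\ell_j]$, to which $q_j$ is restricted.

Return the iterate with the smallest $M$.

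One run has $\lambda\le\lambda_*\le(1+\varrho)\lambda$, $J=J(p)$ and $p\in\mathcal C'$. In that run, $W\le10\lambda_*k\varrho^2$ by Lemma 3. Replacing $\lambda$ by $\lambda_*$ changes the left side of (A.10) by at most $2k\varrho\lambda$. By (2.5) and (2.4), some iterate thus has $N=O(\lambda_*k\varrho)$ and $\|d\|^2=O(k^2\varrho)$. Consequently,

$$|\mathrm{RSS}(q)-\mathrm{RSS}(p)|=O(\lambda_*k\sqrt\varrho),\qquad |\mathrm{df}(q)-\mathrm{df}(p)|=O(k^{3/2}\sqrt\varrho).$$

Each $M$ in (1.3) is a concave function of the RSS plus a function of the df. The derivative in df is at most $n/(n-k-1)\le k+2$. At $p$, the derivative in RSS is at most $(k+2)/(2\lambda_*)$. Hence $M(q)-M(p)=O(k^{5/2}\sqrt\varrho)$, and it suffices to take $\varrho$ to be a small constant times $\delta^2/k^5$. There are at most $(1+2k/\varrho)^{14k\varepsilon^3}$ boxes for each $\lambda$. This proves Theorem 4.

### A.8. Proof of Theorem 5

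Write $\mathrm{cut}(\Gamma)$ for the size of a maximum cut of a graph $\Gamma$. We use the following consequence of the quasi-linear PCP theorem of Dinur (2007) and the linear-size gap-preserving reductions of Papadimitriou & Yannakakis (1991).

There are constants $d_{\max}$ and $\eta_0>0$, and a polynomial-time map from 3-SAT formulas of size $s$ to pairs $(\Gamma,K_0)$, with these properties. The graph $\Gamma$ has $m\le s(\log s)^{O(1)}$ vertices and degrees at most $d_{\max}$. If the formula is satisfiable, then $\mathrm{cut}(\Gamma)\ge K_0$. Otherwise $\mathrm{cut}(\Gamma)\le K_0-\eta_0m$.

**The design.** Let $\eta$ be a small rational constant. Until $\eta$ is fixed below, the constants in $O(\cdot)$ depend only on $d_{\max}$. Let $\varepsilon\le\eta$, let $h$ be an integer with $h^2>d_{\max}$, and choose a rational $t$ of short description with

$$\varepsilon/(6\sqrt{d_{\max}})\le t\le\varepsilon/(3\sqrt{d_{\max}}).$$

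We use three kinds of explanatory variables:

- one *vertex variable* for each vertex;
- $h^2$ *auxiliary variables* for each vertex;
- one *arc variable* for each ordered pair $(i,j)$ of adjacent vertices.

Thus $mh^2\le k\le2mh^2$. The subscript $\mathsf v$ denotes the vertex variables, and $\mathsf o$ denotes all the others. Put

$$E=\begin{pmatrix}O&U\\U'&O\end{pmatrix},\qquad U=(U_1,U_2),\qquad U_1=\frac{\eta t}{h}\,I_m\otimes\mathbf 1_{h^2}',$$

where the column of $U_2$ for the arc $(i,j)$ is $t(e_i-e_j)$. Then

$$\|U_1\|=\eta t,\qquad \|U_2\|\le2\sqrt{d_{\max}}\,t,\qquad U_1\mathbf 1=\eta th\mathbf 1,\qquad U_2\mathbf 1=0.$$

In particular, $\|E\|\le\varepsilon$.

Take $\lambda=1$. Define a reference point $p$ by $p_{\mathsf v}=0$ and $p_i=\min(1,z_i^{-2})$ for the other variables. Let $\psi(x)=x\min(1,x^{-2})$ and $\phi(x)=(1-x^{-2})_+\psi(x)$. Both functions are odd, Lipschitz and bounded by one. The equations $u=Pa$ and $b=Ru-EPb$ give, at $p$,

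$$u_{\mathsf v}=0,\quad a_{\mathsf o}=z_{\mathsf o},\quad b_{\mathsf o}=u_{\mathsf o}=\psi(z_{\mathsf o}),\quad a_{\mathsf v}=z_{\mathsf v}-U\psi(z_{\mathsf o}),\quad b_{\mathsf v}=U\phi(z_{\mathsf o}).$$

When $q_{\mathsf v}=0$, we have $T=\sum_iq_i$. Hence $g_i(p)=\min(z_i^2,1)-1$ for each variable $i$ in $\mathsf o$.

For $\omega>0$, put $\mu=\omega t$. Let $f=f(q)$ be the vector indexed by $\mathsf o$ that equals $\mu(q_i-q_j)$ on the arc $(i,j)$ and zero on the auxiliary variables. Let $f_+$ be its positive part. Then

$$\|f_+\|^2=\mu^2\Phi(q_{\mathsf v}),\qquad \Phi(q_{\mathsf v})=\sum_{\text{edges }\{i,j\}}(q_i-q_j)^2.$$

By convexity, the maximum of $\Phi$ on $[0,1]^m$ is $\mathrm{cut}(\Gamma)$.

**Lemma A.1.** *Let $\eta$ be small enough. Suppose that, at $p$,*

$$\|b_{\mathsf v}-\omega\mathbf 1\|^2\le\eta^2\omega^2m,\qquad \|g_{\mathsf v}\|_1+\|a_{\mathsf v}\|^2+t^2m\le\eta^2\mu^2m, \tag{A.11}$$

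*and that $z_i\ge2\mu+1/(\eta\mu)$ for every arc variable $i$. Then every $q$ with $F_1(q)\le\min F_1+\eta\mu^2m$ satisfies*

$$\Phi(q_{\mathsf v})=\mathrm{cut}(\Gamma)+O(\eta m),\qquad \|\Delta-(0,f_+)\|^2=O(\eta\mu^2m).$$

*Proof.* For any $q$, put $s=d_{\mathsf o}\circ z_{\mathsf o}$ and $L_{\mathsf o}=g_{\mathsf o}'d_{\mathsf o}$. All the terms of $L_{\mathsf o}$ are nonnegative. Separating the cases $z_i^2\ge1/2$ and $z_i^2<1/2$ gives

$$\|d_{\mathsf o}\|^2\le2(\|s\|^2+L_{\mathsf o}).$$

By (A.2), $(I_k+QE)\Delta=(q_{\mathsf v}\circ a_{\mathsf v},s)$. Hence (A.11) implies

$$\|\Delta-(0,s)\|=O(\eta)(\|s\|+\mu\sqrt m). \tag{A.12}$$

Next, (A.11) and $\|U_1\|=\eta t$ give

$$\|U'(q_{\mathsf v}\circ b_{\mathsf v})-f\|=O(\eta\mu\sqrt m),\qquad \|f\|=O(\mu\sqrt m).$$

We also have

$$b(p)'DE\Delta=(q_{\mathsf v}\circ b_{\mathsf v})'U\Delta_{\mathsf o}+(d_{\mathsf o}\circ b_{\mathsf o})'U'\Delta_{\mathsf v},$$

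where the last term is at most $\varepsilon\|d_{\mathsf o}\|Z$ in absolute value. Substituting these estimates in (A.3), we obtain

$$F_1(q)-F_1(p)=2L_{\mathsf o}+\|s\|^2-2f's+O(\eta)(L_{\mathsf o}+\|s\|^2+\mu^2m). \tag{A.13}$$

On an arc variable, $s_i\ge-p_iz_i=-1/z_i\ge-\eta\mu$. Therefore $f's\le f_+'s+O(\eta\mu^2m)$. Also $\|s\|^2\le2\|s-f_+\|^2+O(\mu^2m)$. For small $\eta$, (A.13) now gives

$$F_1(q)-F_1(p)\ge\tfrac12\|s-f_+\|^2-\mu^2\Phi(q_{\mathsf v})-O(\eta\mu^2m). \tag{A.14}$$

Conversely, let $q_{\mathsf v}$ be the indicator of one side of a maximum cut, and choose $q_{\mathsf o}$ so that $s=f_+$. This is feasible, since $q_i\le z_i^{-2}+\mu/z_i\le1$ on the arc variables. For this choice $L_{\mathsf o}=0$, so (A.13) gives

$$\min F_1-F_1(p)\le-\mu^2\mathrm{cut}(\Gamma)+O(\eta\mu^2m).$$

Comparison with (A.14) shows that each $q$ in the statement satisfies

$$\tfrac12\|s-f_+\|^2+\mu^2\{\mathrm{cut}(\Gamma)-\Phi(q_{\mathsf v})\}=O(\eta\mu^2m).$$

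Both terms on the left are nonnegative. Together with (A.12), this proves the lemma. ∎

By Lemmas 1 and A.1, any $\tilde\beta$ whose fit is within squared distance $\eta\mu^2m$ of the fit of such a $q$ satisfies

$$\|X\{\tilde\beta-\hat\beta(p)\}\|^2=\mu^2\{\mathrm{cut}(\Gamma)+O(\sqrt\eta\,m)\}. \tag{A.15}$$

Fix $\eta$ so small that the error term in braces is less than $\eta_0m/3$. Since $p$ is explicit, $\tilde\beta$ then decides satisfiability. From now on, $C_1$ is a sufficiently large constant depending on $\eta$ and $d_{\max}$.

**Part (i).** Set $z_i=2$ on the auxiliary variables and $z_i=3h$ on the arc variables. Put

$$\omega=3\eta th/8,\qquad z_{\mathsf v}=(\eta th/2+1/\omega)\mathbf 1.$$

Since $\psi(2)=1/2$, $\phi(2)=3/8$ and $U_2\mathbf 1=0$, we have $b_{\mathsf v}=\omega\mathbf 1$ and $a_{\mathsf v}=\mathbf 1/\omega$. Thus each entry of $g_{\mathsf v}$ is $1-\gamma_j=O(\varepsilon^2)$, by Lemma 2.

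If $h^2\varepsilon^3\ge C_1$, then both $\omega^2$ and $\omega^4t^2$ are large, so (A.11) holds. The same condition gives $2\mu+1/(\eta\mu)\le2h$. Lemma A.1 therefore applies.

Let $h$ be the least integer with $h^2>d_{\max}$ and $h^2\ge C_1(2mh^2)^{3\tau}$, and let $\varepsilon=k^{-\tau}$. Then $h^2\varepsilon^3\ge C_1$, and $\varepsilon\le\eta$ for large $m$. Moreover,

$$k=\Theta\bigl(m^{1/(1-3\tau)}\bigr),\qquad \mu^2m=\Theta(k\varepsilon^4),$$

with absolute constants in the second relation.

We construct data with

$$n=k^8,\qquad X'X=R^{-1},\qquad X'y=R^{-1}z,\qquad \alpha s_0^2=2.$$

These equations prescribe a rational positive definite Gram matrix of $(X,y)$. Take the $LDL'$ factorization of half this matrix. Write each pivot as a sum of rational squares, using the binary expansion of the product of its numerator and denominator. This expresses half the Gram matrix as a sum of $O(k^4)$ outer products of rational vectors. Use these vectors and their negatives as rows, and pad with zero rows. The data are centered and are computed in polynomial time.

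Uniformly in $q$, we have $u'Ru\le2\|z\|^2=O(k^2)$. Expanding the logarithms in (1.3) shows that all three criteria satisfy

$$M=F_1/2+\text{constant}+O(k^{-4})$$

for fixed $\alpha$. The error is $o(k\varepsilon^4)$. For a small absolute constant $c_0$ and large $m$, every $c_0k\varepsilon^4$-solution therefore satisfies (A.15) and decides the formula.

A polynomial-time algorithm would thus give P = NP. If $\kappa<1-3\tau$, then $k^\kappa=O(m^{\kappa/(1-3\tau)})=o(s)$, which gives the statement about the ETH.

**Part (ii).** Choose $h$ as above with $6\tau$ in place of $3\tau$, so that $h^2\varepsilon^6\ge C_1$. Construct $X$ in the same way. Let $\zeta\sim\mathcal N(2,1)$ and put $\omega=\eta th\,\mathbb E\phi(\zeta)$. This is positive, because $\phi$ is odd and is positive on $(1,\infty)$.

Let $\beta$ equal $2$ on the auxiliary variables and $3h$ on the arc variables. On the vertex variables, let it be a rational number within one of $\eta th\,\mathbb E\psi(\zeta)$.

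Before rounding, $z\sim\mathcal N(\beta,R)$. The entries of $z_{\mathsf o}$ are independent because $R_{\mathsf{oo}}$ is the identity. Using $U_2\mathbf 1=0$ and $|\psi|,|\phi|\le1$, we obtain

$$\mathbb E\|b_{\mathsf v}-\omega\mathbf 1\|^2\le\varepsilon^2m,\qquad \mathbb E\|a_{\mathsf v}\|^2=O(m),\qquad \mathbb E\|g_{\mathsf v}\|_1=O\{(1+\omega)m\}.$$

The condition $h^2\varepsilon^6\ge C_1$ makes $\omega t^2$ large. By Markov's inequality, (A.11) then holds with probability at least $0.95$, even with its right sides halved. Since $h$ grows polynomially in $m$, all the arc variables have $z_i\ge2.5h$ with probability tending to one.

Rounding $y$ changes $z$ by an exponentially small amount, which preserves the hypotheses of Lemma A.1. The rounded vector can be sampled in polynomial time, with negligible total variation error.

Finally, $s_0^2=1+O_p(k^{-4})$ and $\|z\|^2=O_p(k^2)$. Hence $M=F_1/2+\text{constant}+O_p(k^{-2})$ uniformly in $q$. We still have $\mu^2m=\Theta(k\varepsilon^4)$. After decreasing $c_0$ if necessary, the assumed algorithm and (A.15) decide the formula with probability above $2/3$. Thus NP ⊆ BPP.

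**Part (iii).** Replace $\varepsilon$ by $\min(\varepsilon,\eta)$, which changes only constants. Let $\Gamma$ be a single edge. Use the vector $z$ of part (i), with the least $h$ such that $h^2>d_{\max}$ and $h^2\varepsilon^3\ge C_1$. This problem has $k_0=O(\varepsilon^{-3})$ variables.

By Lemma A.1, at a global minimizer $\Delta$ is within $O(\sqrt\eta\,\mu)$ of $\mu$ times the unit vector of one of the two arc variables. Exchanging the two vertices, together with their auxiliary and arc variables, preserves $E$ and $z$. It therefore produces a second global minimizer, whose fit is different.

Take $\lfloor k/k_0\rfloor$ mutually orthogonal copies of this problem, and fill the remaining columns with orthogonal variables. Choose $\mathrm{RSS}_0$ so that $\alpha s_0^2=2$. Since $F_1$ is additive over orthogonal blocks, $GC_p$ has at least $2^{\lfloor k/k_0\rfloor}$ global minimizers with distinct fits. This completes the proof of Theorem 5.
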